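# Limits of Kernel Goodness-of-Fit Tests for Doubly Truncated Data: A Square Law for Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escanciano and de Uña-Álvarez (2026) test parametric models under random double truncation by maximizing an orthogonal score over the unit ball of a reproducing kernel Hilbert space. We ask how much the choice of kernel can improve this test. Kernels are fixed, act on the event time and satisfy standard regularity conditions. Alternatives have a bounded density ratio to the null and are separated from it in Kolmogorov distance. For smooth parametric nulls and every identifying truncation law, we prove a lower bound on the separation rate that holds simultaneously for all kernels with a finite moment of a given order. The bound depends on the design only through the conductance between the two tails. For simple nulls, an explicit kernel attains it in every design, up to logarithms. Comparison with a test that is nearly optimal among all tests gives a square law: if the optimal rate is $n^{-r+o(1)}$ with $0<r<1/2$, no bounded kernel improves on $n^{-r/2+o(1)}$. In the simulation design of Escanciano and de Uña-Álvarez, and up to logarithms, the optimal rate is $n^{-1/2}$, bounded kernels cannot beat $n^{-1/4}$, and the indicator kernel cannot beat $n^{-1/5}$.

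**Keywords:** double truncation; goodness-of-fit; maximum mean discrepancy; separation rate; effective conductance.

## 1 Introduction

Under random double truncation, an event time $X$ with distribution function $F$ is recorded only if it falls in an independent window $W=[U,V]$, whose law $G$ is unknown. Escanciano and de Uña-Álvarez (2026), henceforth EU, proposed an omnibus test of $\mathcal H_0:F\in\{F_\theta:\theta\in\Theta\}$ for such data. Their statistic is a maximum mean discrepancy (MMD) built from the scores $\varphi(X)-E_\theta[\varphi(X)\mid W]$. It needs no nonparametric estimator of $F$ or $G$, and it has root-$n$ local power in fixed directions. EU also stress that their framework avoids the tail conditions of classical tests.

Power in each fixed direction does not say how large a misspecification can go unnoticed. We study that question for all identifying designs at once. The answer is governed by the tails, and it can be much worse than what the data allow.

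### 1.1 Motivation through two designs

**Interval sampling.** The Monte Carlo study of EU has an exponential null, a shifted exponential $U$ and windows of fixed width. In this design, Kolmogorov deviations of order $n^{-1/2}$ are detectable, up to logarithms. Every bounded kernel misses some deviations of order nearly $n^{-1/4}$.

**Left truncation.** Let $V=\infty$ and $G(U\le x)\asymp F_{\theta_0}(x)^\beta$ with $0<\beta<1$. The integrability condition of Woodroofe (1985) holds, and the optimal rate is again $n^{-1/2}$. Bounded kernels cannot beat $n^{-1/(2+2\beta)}$. Both statements hold up to logarithms.

### 1.2 Methodological overview

Averaging a function over a random window defines a Markov operator. Its effective conductance $c(t)$ between the two tails of probability $t$ is the information that one observation carries about their relative weight. So reweighting a tail becomes detectable at $n\approx1/c(t)$.

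We show that the tail can be reweighted so that the mean of every bounded score moves by only $O(c(t))$. The sampling noise in these means comes from the whole sample and has order $n^{-1/2}$. A bounded kernel therefore needs $n\approx1/c(t)^2$. The argument works for arbitrary $G$ because averaging over an interval preserves monotonicity.

### 1.3 Contributions

All results concern the alternatives in (2.2), whose density ratio to the null lies in $[1/2,2]$.

1. **A lower bound for all kernels and all identifying designs.** For smooth composite nulls, a single sequence of alternatives reduces the power of the EU test to its level for every regular kernel with a finite moment of a given order (Theorem 3.1).
2. **Sharpness.** For simple nulls, a kernel that does not depend on $G$ attains the bound up to logarithms (Theorem 3.2).
3. **A square law.** A test that uses neither $G$ nor $\theta_0$ serves as a benchmark (Theorem 3.3). Whenever the optimal rate is a power of $n$ slower than $n^{-1/2}$, bounded kernels need the square of the optimal sample size, up to subpolynomial factors (Corollary 3.4).

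### 1.4 Relation to existing work

Three lines of work are relevant. The first is inference under double truncation (Efron and Petrosian, 1999; de Uña-Álvarez and Van Keilegom, 2021). Our identification condition is a population version of the graph conditions of Vardi (1985) and Xiao and Hudgens (2019). The closest paper is EU, whose theorems concern fixed alternatives and fixed directions and are consistent with ours. Kernel tests for censored data were developed by Fernández and Gretton (2019) and Fernández et al. (2020).

The second concerns the limits of kernel tests. Balasubramanian et al. (2021) and Hagrass et al. (2024) show that unregularized MMD and Stein tests are suboptimal over smoothness classes defined by the kernel. Their loss comes from high frequencies. Our alternatives have a monotone likelihood ratio and do not depend on the kernel, and our polynomial loss disappears for complete data. Closer in spirit are the failures of Langevin–Stein discrepancies in tails and across separated modes (Gorham and Mackey, 2017; Liu et al., 2023), and the isoperimetric analysis of score matching by Koehler et al. (2022). Our Lemma S4 plays the role of Proposition 3.1 of Liu et al. We know of no earlier determination of the best rate over kernels under truncation.

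The third uses effective resistance in paired comparisons (Hendrickx et al., 2019; Han et al., 2026). Our benchmark applies that idea to windows. Equilibrium potentials, Kato's inequality, Whitney decompositions and Frostman's construction are classical tools; see Lyons and Peres (2016) for the network viewpoint.

### 1.5 Organization

Section 2 defines the test and the conductance. Section 3 states the results, Section 4 treats examples, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Setup and tail conductance

### 2.1 The model and the alternatives

The laws $F_\theta$ have positive densities on a common open interval. Fix $\theta_0$ and put $F_0=F_{\theta_0}$. After applying $F_0$ to $X,U,V$, we may assume that $F_0$ is uniform and $W\subset[0,1]$. Densities refer to this scale. If $F$ has density $f$, the observations $Z_i=(X_i,W_i)$ are iid with law
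$$P_{F,G}(dx,dw)=\pi_f^{-1}f(x)1\{x\in w\}\,dx\,G(dw),\qquad \pi_f=\int fM,\quad M(x)=G(x\in W).$$
Write $P=P_{F_0,G}$, $E$ for expectation under $P$, and $E_n$ for sample means. The Kolmogorov norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the norm of $L^q[0,1]$. Put $\Lambda(x)=\log\{2/\min(x,1-x)\}$. The constant $C$ may change from line to line.

**Assumption D.** $G(U<x<V)>0$ for all $x\in(0,1)$.

This is necessary for identification. If it fails at $x$, the relative mass on the two sides of $x$ can be absorbed into $G$.

**Assumption F.** The set $\Theta\subset\mathbb R^p$ is compact, with $\theta_0$ interior. The map $\theta\mapsto F_\theta\in C[0,1]$ is one-to-one and Lipschitz, and is differentiable at $\theta_0$ with linearly independent partial derivatives. The score $\ell=\partial_\theta\log f_\theta|_{\theta_0}$ satisfies $|\ell|\le C\Lambda^\kappa$ for some $\kappa\ge0$.

The partial derivatives are continuous functions vanishing at $0$ and $1$, and $\|F_\theta-F_0\|\ge|\theta-\theta_0|/C$. Hence there is $\eta_0>0$ such that
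$$|F_\theta(x)-x|\le\tfrac1{100}\|F_\theta-F_0\|\quad\text{if }\|F_\theta-F_0\|\le\eta_0\text{ and }\min(x,1-x)\le\eta_0.\tag{2.1}$$

With $d(F)=\inf_\theta\|F-F_\theta\|$, the alternatives are
$$\mathcal A(\varepsilon)=\{F:\ \tfrac12\le f\le2,\ \ d(F)\ge\varepsilon,\ \ \|F-F_0\|\le2d(F)\}.\tag{2.2}$$
The last condition says that $F_0$ is nearly the closest null law. A simple null is the case $p=0$. There this condition is void, as are Assumption F and Assumption L below.

### 2.2 The kernel test

Let $m_\theta(z)=\log\{f_\theta(x)/F_\theta(w)\}$ and $l_\theta=\partial_\theta m_\theta$, and let $\hat\theta$ maximize $E_nm_\theta$.

**Assumption L.** The map $\theta\mapsto m_\theta(z)$ is twice continuously differentiable, and $E\sup_\theta(|m_\theta|+|l_\theta|^2+|\partial_\theta l_\theta|)<\infty$. At $\theta_0$, the usual identities $l_{\theta_0}=\ell(X)-E[\ell(X)\mid W]$ and $\mathcal I:=El_{\theta_0}l_{\theta_0}'=-E\partial_\theta l_{\theta_0}$ hold, and $\mathcal I$ is nonsingular.

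Let $K$ be a measurable kernel on $(0,1)$ with separable reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. Define
$$\xi_\theta(z)=K_x-\int K_y\,dF_\theta(y\mid w),\qquad b=-E[\xi_{\theta_0}l_{\theta_0}'],\qquad \Phi=\xi_{\theta_0}+b\,\mathcal I^{-1}l_{\theta_0}.$$
Replacing $\theta_0$ by $\hat\theta$, and $b$ and $\mathcal I$ by $-E_n\xi_{\hat\theta}l_{\hat\theta}'$ and $E_nl_{\hat\theta}l_{\hat\theta}'$, gives $\hat\Phi$. The statistic of EU and its bootstrap version are
$$n\hat Q_K=\Big\|n^{-1/2}\sum_i\hat\Phi(Z_i)\Big\|_K^2,\qquad n\hat Q_K^*=\Big\|n^{-1/2}\sum_i\omega_i\hat\Phi(Z_i)\Big\|_K^2,$$
with iid multipliers $\omega_i$ of mean zero and variance one. The *$K$-test* rejects when $\hat Q_K$ exceeds the conditional $(1-\alpha)$-quantile of $\hat Q_K^*$.

We call $K$ *regular* if $EK(X,X)<\infty$ and $E\|\Phi\|_K^2>0$. When $p\ge1$ we also require that $\xi_\theta$ be continuously differentiable near $\theta_0$, with $E\sup_\theta(\|\xi_\theta\|_K^2+\|\partial_\theta\xi_\theta\|_K)<\infty$ there and $E\partial_\theta\xi_{\theta_0}=b$.

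For $q\in[2,\infty]$, let $\mathcal K_q$ consist of the regular kernels with $K(x,x)^{1/2}\in L^q[0,1]$. The class $\mathcal K_\infty$ contains all bounded regular kernels. The integrability defining $\mathcal K_2$ says exactly that the moment condition $EK(X,X)<\infty$ of EU holds for every $G$.

### 2.3 The window operator and its conductance

Let $h_w$ be the average of $h$ over $w$, and ignore windows of length zero. Define
$$Ah(x)=\int1\{x\in w\}\{h(x)-h_w\}\,G(dw),\qquad \mathcal E(\varphi,h)=\int\varphi\,Ah=\int\!\!\int_w(\varphi-\varphi_w)(h-h_w)\,dx\,G(dw),$$
and $\mathcal E(h)=\mathcal E(h,h)$. By Fubini's theorem, for bounded $f$,
$$\int\xi_{\theta_0}\,dP_{F,G}=\pi_f^{-1}\int K_x\,Af(x)\,dx,\qquad\int l_{\theta_0}\,dP_{F,G}=\pi_f^{-1}\int\ell\,Af.\tag{2.3}$$
The *tail conductance* is
$$c(t)=\inf\{\mathcal E(h):h=1\text{ on }[0,t],\ h=0\text{ on }[1-t,1]\},\qquad0<t<\tfrac12.$$
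It is nondecreasing and satisfies $c(t)\le t$. It is positive under Assumption D, by Lemma S1. Put
$$\gamma_*(t)=c(t),\qquad\gamma_q(t)=c(t)^2t^{-2/q},\qquad\rho_\bullet(n)=\sup_{0<t\le1/4}\ t\min\big\{1,(n\gamma_\bullet(t))^{-1/2}\big\},$$
where $\bullet$ is $*$ or $q$. Then $n^{-1/2}/4\le\rho_*(n)\le\rho_q(n)$, and under Assumption D these rates tend to zero.

**Example 1** (Complete data). If $W=[0,1]$, then $\mathcal E(h)$ is the variance of $h$ and $c(t)=t/2$. All the rates are of order $n^{-1/2}$. $\square$

## 3 General asymptotic results

### 3.1 Main result

**Theorem 3.1.** *Let Assumptions D, F and L hold, let $q\in[2,\infty]$, and let $0<\varepsilon_n=o\{\rho_q(n\log^{2\kappa}n)\}$. For large $n$ there are $F_n\in\mathcal A(\varepsilon_n)$, with monotone densities, such that:*

*(i) for every $K\in\mathcal K_q$, the rejection probability of the $K$-test under $P_{F_n,G}$ tends to $\alpha$;*

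*(ii) if $q=2$ and $1/M\le C\Lambda^{2\kappa}$, the same holds for every regular kernel.*

The sequence $F_n$ does not depend on $K$. The bound therefore also applies to kernels chosen with full knowledge of $G$ and $\theta_0$.

### 3.2 A kernel that attains the bound

Let $\mathcal D_j$ be the partition of $(0,1)$ into dyadic intervals of length $2^{-j}$, and put $\delta(I)=\sup_{x\in I}\min(x,1-x)$. Define
$$K^{(q)}(x,y)=\sum_{j\ge1}j^{-3}\sum_{I\in\mathcal D_j}\delta(I)^{-2/q}\,1_I(x)1_I(y).$$

**Theorem 3.2.** *Let the null be simple, let Assumption D hold, and let $q\in[2,\infty]$. Then $K^{(q)}\in\mathcal K_q$, and the $K^{(q)}$-test has asymptotic level $\alpha$. If $\varepsilon_n/\rho_q(n/\log^6n)\to\infty$, its power tends to one uniformly over $\mathcal A(\varepsilon_n)$.*

Thus, for simple nulls, $\rho_q$ is the best separation rate over $\mathcal K_q$ in every identifying design, up to a logarithmic factor in the sample size.

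### 3.3 Comparison with unrestricted tests

**Theorem 3.3.** *Let Assumptions D and F hold.*

*(i) Let $0<\varepsilon_n=o\{\rho_*(n)\}$. There are $F_n\in\mathcal A(\varepsilon_n)$ such that any test whose size at $F_0$ is at most $\alpha+o(1)$, uniformly over truncation laws, has power at most $\alpha+o(1)$ under $P_{F_n,G}$.*

*(ii) There is a test, depending on neither $G$ nor $\theta_0$, whose size tends to zero uniformly over $\theta$ and over truncation laws. Its power tends to one uniformly over $\mathcal A(\varepsilon_n)$ whenever $\varepsilon_n/\rho_*(n/\log^6n)\to\infty$.*

Restricting attention to bounded kernels thus replaces $c(t)$ by $c(t)^2$.

**Corollary 3.4** (Square law). *Let Assumption D hold. If $c(t)=t^{a+o(1)}$ as $t\to0$, then*
$$\rho_*(n)=n^{-1/\max(2,\,a)+o(1)},\qquad\rho_q(n)=n^{-1/\max(2,\,2a-2/q)+o(1)}.$$
*In any design with $\rho_*(n)=n^{-r+o(1)}$ and $0<r<1/2$, the hypothesis holds with $a=1/r$, and so $\rho_\infty(n)=n^{-r/2+o(1)}$.*

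For $a\ge2$, detecting all deviations of size $\varepsilon$ takes $\varepsilon^{-a+o(1)}$ observations. Bounded kernels need at least $\varepsilon^{-2a+o(1)}$, and kernels in $\mathcal K_2$ at least $\varepsilon^{-(2a-1)+o(1)}$.

**Continuation of Example 1.** Complete data have $a=1$, the smallest possible value. It is the only value of $a$ at which bounded kernels have the optimal exponent. $\square$

## 4 Examples: interval sampling and left truncation

### 4.1 Interval sampling

Both designs below are described on the original scale. The first is the one simulated by EU.

**Proposition 4.1.** *(i) Let the null be the exponential family, with $\Theta$ a compact interval in $(0,\infty)$ and $\theta_0=1$ interior. Let $U+\nu$ be standard exponential and $V=U+3+\nu$, with $\nu\in\{1/2,1\}$. Then Assumptions D, F and L hold with $\kappa=1$, and $c(t)\asymp t^2$. Moreover, for $0<\varepsilon_n=o(n^{-1/5})$, the test with the indicator kernel $K_{ind}(x,y)=1-F_0(\max(x,y))$ has limiting power $\alpha$ along some $F_n\in\mathcal A(\varepsilon_n)$.*

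*(ii) Let $1-F_0(x)=(1+x)^{-\theta_0}$ for $x>0$, let $V=U+1$, and let $U$ have density $\asymp(2+u)^{-1-\beta}$ on $(-1,\infty)$, with $\beta>0$. Then $c(t)\asymp t^{1+(3+\beta)/\theta_0}$.*

### 4.2 Left truncation and a variant

Here we return to the uniform scale.

**Proposition 4.2.** *Let $V=1$ and $G(U\le x)\asymp x^\beta$, with $\beta>0$. Then $c(t)\asymp t^{1+\beta}$. This remains true if $G$ is mixed in equal parts with the law that gives the window $[2^{-j},2^{1-j}]$, $j\ge1$, probability proportional to $j^{-2}$. The mixed design has $1/M\le C\Lambda^2$.*

In the mixed design, Theorem 3.1(ii) applies with any admissible $\kappa\ge1$. Every regular kernel, even an unbounded one tailored to $G$, then needs at least $\varepsilon^{-(1+2\beta)+o(1)}$ observations. For large $\beta$ this is nearly the square of the optimal number.

| Design | All tests | $\mathcal K_2$ | Bounded kernels |
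|---|---|---|---|
| Complete data | 2 | 2 | 2 |
| Left truncation | $\max(2,1+\beta)$ | $\max(2,1+2\beta)$ | $2+2\beta$ |
| Simulation design of EU | 2 | 3 | 4 |
| Proposition 4.1(ii), $\theta_0=\beta=1$ | 5 | 9 | 10 |

**Table 1.** Exponent of $1/\varepsilon$ in the required sample size. The last two columns are exact for simple nulls and are lower bounds for composite nulls.

## 5 Discussion

The EU statistic avoids estimating $G$. Within the classes $\mathcal K_q$, its cost in uniform power is determined by the tail conductance, and no choice of kernel removes that cost.

Theorem 3.1 does not cover kernels that vary with $n$, are learned from the data, or act on the whole triple $(X,U,V)$. Improvements should be sought there. We prove attainment only for simple nulls, and the logarithmic factors are not optimized. The test of Theorem 3.3 is an asymptotic benchmark, and we make no claim about its small-sample performance.

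---

# Supplementary Material

Section S1 studies the window operator. Section S2 constructs the confidence set behind the benchmark test. Sections S3 and S4 prove the results of Sections 3 and 4.

## S1 The window operator

The operator $S=\mathrm{Id}-A$ is the $G$-average of the maps that replace $h$ by $h_w$ on $w$ and leave it unchanged elsewhere. Hence $S$ is self-adjoint and contracts every $L^q$. It preserves nonnegativity, constants, integrals and monotonicity. The same holds, for $\lambda>0$, for
$$R_\lambda=\lambda(\lambda+A)^{-1}=\sum_{j\ge0}\lambda(1+\lambda)^{-j-1}S^j.$$
We use three facts about bounded functions:
$$\mathcal E(\varphi,h)\ge0\quad\text{if $\varphi,h$ are nonincreasing},\tag{S1}$$
$$\mathcal E(h)\ge c(t)\{h(t)-h(1-t)\}^2\quad\text{if $h$ is nonincreasing},\tag{S2}$$
$$\|A(h-y)_+\|_1\le2\int_{\{h>y\}}(Ah)_+\quad\text{for }y\in\mathbb R.\tag{S3}$$
The first holds because two nonincreasing functions have nonnegative covariance on each window. For the second, clip $h$ to $[h(1-t),h(t)]$, which cannot increase a variance, and rescale. The third is Kato's inequality. It holds because $A(h-y)_+\le1\{h>y\}Ah$ pointwise and $\int A(h-y)_+=0$.

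For an interval $B=[x_1,x_2]$, put $h^B(x)=h(\min(\max(x,x_1),x_2))$. If $h$ is nonincreasing, so are $h^B$ and $h-h^B$. Over a finite partition of $[0,1]$ into intervals, the functions $h^B$ sum to $h$ plus a constant. We write $mI$ for the interval concentric with $I$ and $m$ times as long.

**Lemma S1.** *The infimum defining $c(t)$ is attained by a nonincreasing $h$ with $\int(Ah)_+=c(t)$. For every finite partition of $[t,1-t]$ into intervals $I$,*
$$\frac1{c(t)}\le2\sum_I\frac1{|I|\,G(W\supset3I)}.\tag{S4}$$
*Under Assumption D, $c(t)>0$.*

*Proof.* Start from $1_{[0,t]}$. Repeatedly apply $S$ and reset the values to $1$ on $[0,t]$ and $0$ on $[1-t,1]$. The iterates are nonincreasing functions with values in $[0,1]$, and they increase pointwise to a limit $h$. This limit satisfies $Ah\ge0$ on $[0,t]$, $Ah=0$ on $(t,1-t)$ and $Ah\le0$ on $[1-t,1]$. So $\mathcal E(\tilde h-h,h)=0$ for every competitor $\tilde h$. Thus $h$ is a minimizer, and $c(t)=\int hAh=\int(Ah)_+$.

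Let $d_I$ be the decrease of $h$ across $I$, so that $\sum d_I=1$. If $w\supset3I$, then $h^I$ takes two values differing by $d_I$ on two subintervals of $w$ of length $|I|$. With (S1), this gives
$$c(t)\ge\sum_I\mathcal E(h^I)\ge\tfrac12\sum_I|I|\,G(W\supset3I)\,d_I^2.$$
The Cauchy–Schwarz inequality gives (S4). Under Assumption D, every point of $(0,1)$ has a neighbourhood that $W$ contains with positive probability. By compactness, the sum in (S4) is finite for a fine enough partition. $\square$

The next lemma supplies the hard alternatives.

**Lemma S2.** *Under Assumptions D and F there is $t_0\in(0,1/4]$ with the following property. For each $t\le t_0$ there is a monotone $\zeta_t:[0,1]\to[0,1]$ with*
$$\|A\zeta_t\|_1\le8c(t),\qquad\|A\zeta_t\|_\infty\le128\,c(t)/t,\tag{S5}$$
*such that, for all $\sigma\in(0,1]$, the law $F_{t,\sigma}$ with density proportional to $1+\sigma\zeta_t$ lies in $\mathcal A(\sigma t/4)$.*

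*Proof.* Let $h$ be the minimizer in Lemma S1. Assume $h(1/2)\le1/2$; otherwise argue symmetrically with $1-h$ and the right tail. Put $\zeta^0=(4h-3)_+$ and $x_t=\sup\{x:h(x)>3/4\}\le1/2$. Then $\zeta^0=1$ on $[0,t]$ and $\zeta^0=0$ beyond $x_t$. By (S3), $\|A\zeta^0\|_1\le8c(t)$.

For $x<x_t$ we have $h(x)-h(1-x)\ge1/4$, so (S2) gives $c(x)\le16c(t)\le16t$. Since $c$ is positive, $x_t\to0$ as $t\to0$.

Let $\lambda=128c(t)/t$ and $\zeta_t=R_\lambda\zeta^0$. The identities
$$A\zeta_t=R_\lambda A\zeta^0=\lambda(\zeta^0-\zeta_t)$$
give (S5), and also $\|\zeta_t-\zeta^0\|_1\le t/16$.

Put $m=\int\zeta_t=\int\zeta^0\in[t,x_t]$ and $\delta=\sigma m/(1+\sigma m)\in[\sigma t/2,x_t]$. The density of $F=F_{t,\sigma}$ lies in $[1/2,2]$, and
$$F(x)-x=\delta\Big(m^{-1}\int_0^x\zeta_t-x\Big).$$
Hence $\|F-F_0\|\le\delta$, and $F(x_t)-x_t\ge7\delta/8$ once $x_t\le1/16$.

Suppose $\|F-F_\theta\|\le\delta/2$ for some $\theta$. Then $\|F_\theta-F_0\|\le3\delta/2$ while $F_\theta(x_t)-x_t\ge3\delta/8$. For small $t$ this contradicts (2.1). So $d(F)\ge\delta/2$, and $F\in\mathcal A(\sigma t/4)$. $\square$

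Conversely, small moments force $F$ to be close to $F_0$. For $j\ge2$, call $[2^{-j},2^{1-j}]$ and its reflection about $1/2$ the *blocks of index $j$*.

**Lemma S3.** *Let Assumption D hold and let $f\le2$. Let $\eta_j$ be the supremum of $|\int_0^xAf|$ over $x$ in the blocks of index $j$. For every $k\ge2$,*
$$\|F-F_0\|\le8\cdot2^{-k}+4\sum_{j=2}^k\frac{2^{-j}\eta_j}{c(2^{-j})}.$$

*Proof.* Fix $x_0$. Put $\psi=1_{[0,x_0]}$, $u=R_\lambda\psi$ and $\varphi=u/\lambda$. Then $\varphi$ is nonincreasing, and $A\varphi=\psi-u$ is bounded by one in absolute value. Split
$$\int(\psi-u)f=\mathcal E(\varphi,f)=\sum_B\mathcal E(\varphi^B,f),$$
where $B$ runs over the two tails of length $2^{-k}$ and the blocks of index at most $k$.

For the left tail, $\varphi^B$ equals $(\varphi-\varphi(2^{-k}))_+$ plus a constant. By (S3), $\|A\varphi^B\|_1\le2\cdot2^{-k}$, so this term is at most $4\cdot2^{-k}$ in absolute value. The right tail is symmetric.

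Let $B$ be a block of index $j$, and let $d$ be the decrease of $\varphi$ across $B$. After subtracting a constant, $\varphi^B$ is bounded by $d$ and supported on an interval of length $2^{1-j}$. By (S2) and (S1),
$$c(2^{-j})d^2\le\mathcal E(\varphi^B)\le\mathcal E(\varphi^B,\varphi)\le2^{1-j}d.$$
So $d\le2^{1-j}/c(2^{-j})$. Up to a constant and a null set, $\varphi^B$ is a mixture of the indicators $1_{[0,x]}$, $x\in B$, with total weight $d$. Hence $|\mathcal E(\varphi^B,f)|\le d\eta_j$.

This bounds $|\int(\psi-u)f|$ by the stated quantity, for every $\lambda$. The bound on $d$ holds for all blocks, so the decrease of $u=\lambda\varphi$ across each block vanishes as $\lambda\to0$. Since $0\le u\le1$ and $\int u=x_0$, we get $u\to x_0$ in $L^1$. Thus $\int(\psi-u)f\to F(x_0)-x_0$. $\square$

## S2 A confidence set that does not use the truncation law

In this section the uniform law serves only as a reference scale, with respect to which $c$ and $\rho_*$ are computed. Constants depend at most on $p$.

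Put $J=\lceil\log_2n\rceil$, and $D_k=[2^{-k},1-2^{-k}]$ for $2\le k<J$. A dyadic interval $I$ is *admissible* if $|I|\ge2^{-J}$ and $5I\subset[0,1]$. The maximal admissible intervals are the halves of the blocks of index less than $J$. A *tiling* of $D_k$ is a partition into admissible intervals, called cells. Every block in $D_k$ is a union of cells, and so is $D_2$.

### S2.1 Tilings of small resistance

Put $s(I)=|I|\,G(W\supset5I)$, and let $\Omega_k$ be the minimum of $\sum_I1/s(I)$ over tilings of $D_k$. We claim that
$$c(2^{-k})\le CJ/\Omega_k+C/n.\tag{S6}$$

For admissible $I\subset D_k$ with halves $I',I''$, define recursively $\Omega(I)=\min\{1/s(I),\Omega(I')+\Omega(I'')\}$, omitting the second term when $|I|=2^{-J}$. The values at the maximal intervals sum to $\Omega_k$. Any finite mass $0<\Omega\le\Omega_k$ can therefore be split from the top down so that each $I$ receives at most $\Omega(I)$. Spreading it uniformly on the finest intervals gives a measure $\mu$ on $D_k$ of mass $\Omega$, with $\mu(I)\le1/s(I)$ for all admissible $I$. Put $h(x)=\mu[x,1]$.

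The interior of a window $w$ is tiled by the maximal dyadic intervals $I$ with $5I\subset w$. By maximality, each such $I$ lies in an end segment of $w$ of length at most $6|I|$. So there are at most twelve of each length.

On $w$, up to a constant, $h=\sum_Ih^I$. After subtracting a constant, $h^I$ is bounded by $\mu(I)$ and vanishes outside that end segment. The inner product in $L^2(w)$ of the terms for $I$ and $I'$ is thus at most $6\mu(I)\mu(I')\min(|I|,|I'|)$ in absolute value. If $|I'|=2^{-i}|I|$ with $i\ge0$, this is at most $3\cdot2^{-i/2}\{|I|\mu(I)^2+|I'|\mu(I')^2\}$. Summing gives
$$\int_w(h-h_w)^2\le C\sum_I|I|\mu(I)^2.$$
Now integrate over $G$ and separate the levels up to $J$ from the rest:
$$\mathcal E(h)\le C\sum_{I\text{ dyadic}}s(I)\mu(I)^2\le CJ\Omega+C2^{-J}\Omega^2.$$
Since $h/\Omega$ is a competitor for $c(2^{-k})$, (S6) follows.

### S2.2 Recovering cell masses from local comparisons

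Fix a tiling of $D_k$. At an interior breakpoint $x$, let $I$ be the longer of the two adjacent cells. The *link* $e$ at $x$ is the pair $e^-=[x-|I|,x]$, $e^+=[x,x+|I|]$.

Both are dyadic intervals that avoid $0$ and $1$, so each lies in one block. Each contains a cell, so each lies in $D_k$ and is a union of cells. Also $e^-\cup e^+\subset5I$. Every cell is one member of some link, namely the link at the midpoint of its parent.

Given numbers $p_e\in(0,1)$, consider the linear equations
$$y(e^+)=p_e\,y(e^-\cup e^+)\quad\text{for all links }e\tag{S7}$$
in the cell masses $y(I)$. If $p_e=F(e^+)/F(e^-\cup e^+)$, then $y(I)=F(I)$ is a solution.

*The solutions form a line spanned by a positive vector.* Each breakpoint is the midpoint of a unique dyadic interval $Q$, and its link has one member in each half of $Q$. Impose the equations in order of increasing $|Q|$. When $Q$ is reached, the masses in each half have been determined up to a factor, and the new equation fixes a positive ratio between the two factors.

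*The solution depends smoothly on each $p_e$.* Normalize by $y(D_2)=1$ and put $\Psi_I=\log y(I)$. Dropping the equation for $e$ leaves a solution space of dimension at most two. For each $p_e\in(0,1)$, this space contains a positive vector with $(y(e^+),y(e^-))=(p_e,1-p_e)$. These two coordinates therefore parametrize the space. So that vector equals $p_ey_1+(1-p_e)y_0$, where $y_0,y_1\ge0$ do not depend on $p_e$. Consequently
$$\Psi_I=\log\{p_ey_1(I)+(1-p_e)y_0(I)\}-\log\{p_ey_1(D_2)+(1-p_e)y_0(D_2)\},$$
and
$$|\partial\Psi_I/\partial p_e|+|\partial^2\Psi_I/\partial p_e^2|\le C\quad\text{for }p_e\in[\tfrac1{40},\tfrac{39}{40}],\tag{S8}$$
whatever the other coordinates and the number of cells.

### S2.3 Construction and coverage

Split the sample into $2J$ batches of size $m=\lfloor n/2J\rfloor$. Assign each pair $e$ of adjacent dyadic intervals of equal length at least $2^{-J}$ to a batch, according to its level and the parity of its position. Pairs in the same batch do not overlap.

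Let $N_e$ count the observations in that batch with $X_i\in e^-\cup e^+\subset W_i$, and let $\hat p_e$ be the fraction of them in $e^+$. Given all the $N_e$, the variables $N_e\hat p_e$ are independent binomials with success probabilities $p_e=F(e^+)/F(e^-\cup e^+)$, for any $G$.

Similarly, let $N_I$ count all observations with $X_i\in I\subset W_i$, and let $\hat F_I$ be their empirical distribution function.

Put $L=(p+2)\log n$. For each $k$, let $\mathcal T_k$ be a tiling of $D_k$ that minimizes $\hat\Omega_k=\sum_e1/N_e$, the sum being over its links. Break ties by a fixed rule. Call $k$ *usable* if $\hat\Omega_k\le L^{-2}$ and $\hat p_e\in[1/20,19/20]$ for all links of $\mathcal T_k$.

Let $\mathcal C$ be the set of laws $F'$ with positive density such that
$$\sup_x|F'(x\mid I)-\hat F_I(x)|\le(L/N_I)^{1/2}\quad\text{for all admissible $I$ with }N_I>0,\tag{S9}$$
$$\big|\log\{F'(I)/F'(D_2)\}-\Psi_I(\hat p)\big|\le C_1L\hat\Omega_k^{1/2}\quad\text{for all usable $k$ and }I\in\mathcal T_k.\tag{S10}$$
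For a large absolute constant $C_1$ and large $n$, we claim that
$$P_{F,G}(F\notin\mathcal C)\le CnJe^{-2L}\quad\text{for every $G$ and every $F$ with positive density}.\tag{S11}$$

The Dvoretzky–Kiefer–Wolfowitz inequality handles (S9). For (S10), condition on the $N_e$ and fix $k$ with $\hat\Omega_k\le L^{-2}$. By Hoeffding's inequality, each link satisfies
$$|\hat p_e-p_e|\le\delta_e:=(L/N_e)^{1/2}\le L^{-1/2}$$
except with probability $2e^{-2L}$. If some $p_e$ lies outside $[1/30,29/30]$, then $k$ is unusable outside this exceptional event.

Otherwise, let $\tilde p_e$ be $\hat p_e$ clipped to $[p_e-\delta_e,p_e+\delta_e]$. Replace the coordinates $p_e$ by $\tilde p_e$ one at a time. Independence, Taylor's formula and (S8) bound the conditional bias of $\Psi_I(\tilde p)$ by $C\sum_e(e^{-2L}+1/N_e)\le C\hat\Omega_k$.

Changing $\tilde p_e$ changes $\Psi_I$ by at most $C\delta_e$, and $\sum_e\delta_e^2=L\hat\Omega_k$. By McDiarmid's inequality, $\Psi_I(\tilde p)$ is within $CL\hat\Omega_k^{1/2}$ of its mean except with probability $2e^{-2L}$. A union bound over $k$, cells and links proves (S11).

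### S2.4 Width

Put $n'=n/\log^6n$ and $\rho=\rho_*(n')$. Suppose that $\rho<1/4$ and $1/4\le f\le4$. Choose $k_*$ with $\rho<2^{-k_*}\le2\rho$; then $2\le k_*<J$ for large $n$. We claim that, with probability tending to one uniformly over such $F$ and $G$,
$$\sup_x|F'(x\mid D_{k_*})-F(x\mid D_{k_*})|\le C\rho\quad\text{for all }F'\in\mathcal C.\tag{S12}$$

Let $2\le k\le k_*$ and $t=2^{-k}$. Since $t>\rho$, the definition of $\rho$ gives $c(t)\ge t^2/(\rho^2n')\ge(\log^6n)/n$. So (S6) gives $\Omega_k\le CJn'\rho^2/t^2$.

In a tiling that attains $\Omega_k$, a link with longer cell $I$ has expected count at least $ms(I)/2\ge(\log^4n)/C$. By Chernoff's bound, with probability tending to one, all these counts exceed $ms(I)/4$, for all $k\le k_*$. A cell is the longer cell of at most two links, so
$$\hat\Omega_k\le8\Omega_k/m\le C(2^k\rho)^2/\log^4n.$$
Since $p_e\in[1/17,16/17]$, Hoeffding's inequality shows that all $k\le k_*$ are usable with probability tending to one. Each cell of $\mathcal T_k$ is a member of a link, and therefore has $N_I\ge1/(20\hat\Omega_k)$. The tolerances in (S9) and (S10) for these cells are then at most $C2^k\rho/\log n$.

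Suppose also that $F\in\mathcal C$. Let $F'\in\mathcal C$ and let $B$ be a block of index $k$. Summing over the cells of $\mathcal T_k$ in $B$ gives
$$\sup_x\left|\frac{F'(B\cap[0,x])}{F'(D_2)}-\frac{F(B\cap[0,x])}{F(D_2)}\right|\le\frac{C2^k\rho}{\log n}\,\frac{F(B)}{F(D_2)}\le\frac{C\rho}{\log n}.$$
Sum over the at most $2J$ blocks in $D_{k_*}$. Dividing by the total masses $F'(D_{k_*})/F'(D_2)$ and $F(D_{k_*})/F(D_2)$, both at least one, gives (S12).

## S3 Proofs of general results

**Lemma S4.** *Let Assumptions D, F and L hold, and let $K$ be regular. Suppose that $\|f_n-1\|_\infty\to0$ and*
$$\Big\|\int K_x\,Af_n(x)\,dx\Big\|_K+\Big|\int\ell\,Af_n\Big|=o(n^{-1/2}).$$
*Then the rejection probability of the $K$-test under $P_{F_n,G}$ tends to $\alpha$.*

*Proof.* These alternatives need not be contiguous to the null, so we use a coupling. The density of $P_{F_n,G}$ with respect to $P$ tends to one uniformly. Take iid pairs $(Z_{ni},Z_i)$ with marginals $P_{F_n,G}$ and $P$, such that $\Pr(Z_{ni}\ne Z_i)\to0$. Let $Y$ take values in a separable Banach space, with $E\|Y\|^r<\infty$. Uniform integrability gives
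$$\mathbb E\|Y(Z_{n1})-Y(Z_1)\|^r\to0.\tag{S13}$$

Take $r=1$ and regard $Y(z)$ as a continuous function of $\theta$. Then the uniform laws of large numbers for $m_\theta$, $\partial_\theta l_\theta$, $l_\theta l_\theta'$, $\xi_\theta l_\theta'$ and $\partial_\theta\xi_\theta$ hold for the $Z_{ni}$, with the same limits as under $P$.

The maximizer of $Em_\theta$ is unique. Indeed, at a maximizer $f_\theta$ is a.e. constant on almost every window. By Assumption D it is a.e. constant on $(0,1)$, so $\theta=\theta_0$. Therefore $\hat\theta$ and the estimators of $b$ and $\mathcal I$ are consistent. Continuity in $\theta$, the square-integrable envelopes and (S13) then give
$$n^{-1}\sum_i\|\hat\Phi(Z_{ni})-\Phi(Z_i)\|_K^2=o_P(1).\tag{S14}$$

Next take $r=2$ and $Y=(\xi_{\theta_0},l_{\theta_0})$. The sum $n^{-1/2}\sum_i\{Y(Z_{ni})-Y(Z_i)\}$ has vanishing variance by (S13). It has vanishing mean by (2.3) and the hypothesis. Expanding the likelihood equation, and then $E_n\xi_{\hat\theta}$, around $\theta_0$ gives
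$$\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}n^{-1/2}\sum_il_{\theta_0}(Z_i)+o_P(1),\qquad n^{-1/2}\sum_i\hat\Phi(Z_{ni})=n^{-1/2}\sum_i\Phi(Z_i)+o_P(1).$$
The last sum converges in law to a nonzero centred Gaussian element $\mathbb G$ of $\mathcal H_K$.

By (S14), the bootstrap sum differs from $n^{-1/2}\sum_i\omega_i\Phi(Z_i)$ by a term with conditional second moment $o_P(1)$. Conditionally on the data, the latter sum converges in law to $\mathbb G$, in probability. To see this, apply Lindeberg's theorem to finitely many coordinates and bound the remaining ones by their second moment. The distribution function of $\|\mathbb G\|_K^2$ is continuous and strictly increasing on $[0,\infty)$, so the result follows. $\square$

**Proof of Theorem 3.1.** Put $n_+=n\log^{2\kappa}n$. Restricting the supremum in $\rho_q$ to $t\le t_0$ changes it by at most a constant factor, because $\gamma_q$ is bounded away from zero on $[t_0,1/4]$. Choose $t_n\le t_0$ with
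$$t_n\min\{1,(n_+\gamma_q(t_n))^{-1/2}\}\ge\rho_q(n_+)/C,$$
and put $\sigma_n=4\varepsilon_n/t_n$. Then
$$\sigma_n\to0,\qquad\sigma_n^2\,n_+\gamma_q(t_n)\to0,\qquad\log(2/t_n)\le C\log n.\tag{S15}$$
By Lemma S2, $F_n=F_{t_n,\sigma_n}$ lies in $\mathcal A(\varepsilon_n)$. Moreover $\|f_n-1\|_\infty\to0$ and $|Af_n|\le\sigma_n|A\zeta_{t_n}|$.

For $K\in\mathcal K_q$, Hölder's inequality and (S5) give
$$\int K(x,x)^{1/2}|A\zeta_t|\le C\|A\zeta_t\|_1^{1-1/q}\|A\zeta_t\|_\infty^{1/q}\le C\gamma_q(t)^{1/2}.$$
Using the first bound in (S5) on $[t,1-t]$ and the second on its complement, we also have
$$\int\Lambda^u|A\zeta_t|\le Cc(t)\log^u(2/t)\quad\text{for each fixed }u\ge0.\tag{S16}$$
In particular, $\int|\ell||A\zeta_t|\le C\gamma_q(t)^{1/2}\log^\kappa(2/t)$. By (S15), Lemma S4 applies, which proves (i).

For (ii), a regular kernel has $\int K(x,x)M(x)\,dx<\infty$. The Cauchy–Schwarz inequality and (S16) give
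$$\Big(\int K(x,x)^{1/2}|A\zeta_t|\Big)^2\le C\|A\zeta_t\|_\infty\int\frac{|A\zeta_t|}M\le C\gamma_2(t)\log^{2\kappa}(2/t).$$
Lemma S4 applies again. $\square$

**Proof of Theorem 3.2.** Write $K=K^{(q)}$. Since $\sum_{I\in\mathcal D_j}|I|/\delta(I)\le2j$, the function $K(x,x)$ has $L^{q/2}$ norm at most $\sum_jj^{-3}(2j)^{2/q}<\infty$. Also $\Phi\ne0$, because $\mathcal H_K$ contains the indicator of the left half of $(0,1)$ and Assumption D holds. So $K\in\mathcal K_q$, and Lemma S4 with $f_n=1$ gives the level.

For $F\in\mathcal A(\varepsilon_n)$ put
$$\Delta^2=\Big\|\int K_x\,Af(x)\,dx\Big\|_K^2=\sum_jj^{-3}\sum_{I\in\mathcal D_j}\delta(I)^{-2/q}\Big(\int_IAf\Big)^2.$$
Let $1/n\le x\le1/2$. The interval $[0,x]$ consists of at most one dyadic interval of each level $j\le J$, each with $\delta(I)\le x$, and a remainder of length at most $1/n$. Since $|Af|\le2$, the Cauchy–Schwarz inequality gives
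$$\Big|\int_0^xAf\Big|\le x^{1/q}J^2\Delta+2/n\le x^{1/q}\eta,\qquad\eta:=J^2\Delta+2n^{-1/2}.$$
The symmetric bound holds for $1/2\le x\le1-1/n$, because $\int Af=0$.

Let $n'=n/\log^6n$ and $\rho=\rho_q(n')$, and choose $k$ with $\rho<2^{-k}\le2\rho$. For large $n$ we have $1/n\le2^{-k}\le1/4$. For $\rho<t\le1/4$, the definition of $\rho$ gives $t\gamma_q(t)^{-1/2}\le\rho\sqrt{n'}$. Lemma S3 now yields
$$\varepsilon_n\le16\rho+8\eta\sum_{j=2}^k2^{-j}\gamma_q(2^{-j})^{-1/2}\le16\rho+8\eta J\rho\sqrt{n'}\le C\rho(1+\sqrt n\,\Delta).$$
Hence $\sqrt n\,\Delta\to\infty$ uniformly over $\mathcal A(\varepsilon_n)$.

Since $dP_{F,G}/dP\le4$, the second moment of $\xi_{\theta_0}$ is uniformly bounded. By (2.3) and $\pi_f\le1$, we get $(n\hat Q_K)^{1/2}\ge\sqrt n\,\Delta-O_P(1)$. By Markov's inequality, the critical value for $n\hat Q_K$ is at most $E_n\|\xi_{\theta_0}\|_K^2/\alpha=O_P(1)$. Both bounds are uniform in $F$. $\square$

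**Proof of Theorem 3.3.** (i) Choose $t_n$, $\sigma_n$ and $F_n$ as in the proof of Theorem 3.1, with $\gamma_*$ and $n$ in place of $\gamma_q$ and $n_+$. Write $f=f_n$ and let $G_n(dw)\propto f_w\,G(dw)$. Then
$$\chi^2(P_{F_n,G},P_{F_0,G_n})=\pi_f^{-1}\int\!\!\int_w\frac{(f-f_w)^2}{f_w}\,dx\,G(dw)\le C\sigma_n^2\mathcal E(\zeta_{t_n})\le C\sigma_n^2c(t_n)=o(1/n).$$
So the total variation distance between the laws of the two samples tends to zero.

(ii) The set $\mathcal C$ of Section S2 depends on the reference law only through its quantiles at multiples of $2^{-J}$. By Assumption F, the family $\{F_\theta\}$ has a $2^{-J-2}$-net of size $O(n^p)$ in Kolmogorov distance. Construct $\mathcal C$ with each member of the net as reference, and reject if no $F_\theta$ belongs to all these sets. By (S11), the size tends to zero uniformly.

Take a member of the net within $2^{-J-2}$ of $F_0$. Let $H$ have the same quantiles at multiples of $2^{-J}$ and be linear between them. Its density lies in $[1/2,2]$, so every $F\in\mathcal A(\varepsilon_n)$ has $1/4\le dF/dH\le4$.

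Let $c_H$ be the conductance on the scale of $H$. The energy on that scale is $\int\inf_y\int_w(h-y)^2\,dH\,G(dw)\ge\mathcal E(h)/2$, so $c_H(t)\ge c(t/2)/2$. The corresponding rate at $n'=n/\log^6n$ is thus at most $3\rho$, where $\rho=\rho_*(n')\to0$.

Apply (S12) on this scale. There is an interval $D$ with $F_0(D^c)\le C\rho$ such that, with probability tending to one, acceptance implies
$$\|F-F_\theta\|\le C\rho+F_\theta(D^c)\quad\text{for some }\theta.$$
The family $\{F_\theta\}$ is compact in $C[0,1]$, so the right side tends to zero uniformly in $\theta$. By (2.2), $\|F_\theta-F_0\|\le3\|F-F_\theta\|$. Then (2.1) gives $F_\theta(D^c)\le C\rho+0.06\,\|F-F_\theta\|$. Hence $d(F)\le C\rho$, which is impossible for large $n$. $\square$

**Proof of Corollary 3.4.** For $u>0$, $\sup_{t\le1/4}t\min\{1,(nt^u)^{-1/2}\}\asymp n^{-1/\max(2,u)}$. This gives the two formulas.

Now let $\rho_*(n)=n^{-r+o(1)}$ with $0<r<1/2$. From $t\le\rho_*(1/c(t))$ we get $c(t)\ge t^{1/r+o(1)}$. For the converse, let $t_n$ attain $\rho_*(n)$ within a factor two, and put $x_n=\max\{1,nc(t_n)\}\in[1,n]$. Then
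$$x_n^{1/2}n^{-r+o(1)}\le t_n\le\rho_*(n/x_n)\le x_n^{r}\,n^{-r+o(1)}.$$
Since $r<1/2$, this forces $x_n=n^{o(1)}$. Thus $t_n=n^{-r+o(1)}$ and $c(t_n)\le n^{-1+o(1)}$. Monotonicity of $c$ gives $c(t)\le t^{1/r+o(1)}$. $\square$

## S4 Proofs of the examples

By monotonicity of $c$, it suffices to consider $t=2^{-k}$. Testing with the indicator of a tail gives
$$c(t)\le\min\Big\{\int_0^tM,\ \int_{1-t}^1M\Big\}.\tag{S17}$$

**Proof of Proposition 4.1.** (i) Assumption D is clear. On the uniform scale $F_\theta(x)=1-(1-x)^\theta$, which satisfies Assumption F with $\kappa=1$. The windows have fixed width, so $m_\theta-m_{\theta_0}$ and its first two derivatives in $\theta$ are bounded. Assumption L follows. So does the regularity of $K_{ind}$, whose scores span an infinite-dimensional space.

On the original scale $M(x)\le e^{3-x}$, so (S17) gives $c(t)\le Ct^2$. For the converse, apply (S4) to the halves $I$ of the blocks. In the lower half of the distribution, $W\supset3I$ whenever $U\le0$. In the upper block of index $j$, the interval $3I$ corresponds to an interval of length at most $\log4$ located at $j\log2+O(1)$. The window covers it with probability at least $2^{-j}/C$. Hence $1/c(t)\le C\sum_{j\le k}4^j\le Ct^{-2}$.

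For $K_{ind}$, work on the original scale, with $t=n^{-1/5}$ and $T=\log(1/t)$. For $T>3$, translating $X$ and $U$ together shows that $\mathcal E(\ell,1_{(T,\infty)})$ is a constant multiple of $e^{-2T}$. Hence
$$\zeta=1_{(T,\infty)}-e^2\,1_{(T+1,\infty)}$$
satisfies $\mathcal E(\ell,\zeta)=0$. Let $dF_n/dF_0\propto1+\sigma_n\zeta$, where $\sigma_n=C_2\varepsilon_n/t\to0$.

The distance $\|F_n-F_0\|$ is of order $\sigma_nt$ and is attained in $[T,\infty)$. As in Lemma S2, (2.1) gives $d(F_n)\ge\|F_n-F_0\|/2$. So $F_n\in\mathcal A(\varepsilon_n)$ for a large constant $C_2$.

The function $A\zeta$ vanishes below $T-4$, and $\int|A\zeta|\,dF_0\le2\int|\zeta|M\,dF_0\le Ct^2$. Above $T-4$ we have $K_{ind}(x,x)\le Ct$. The left side of the condition in Lemma S4 is therefore at most $C\sigma_nt^{5/2}=o(n^{-1/2})$.

(ii) Let $1-F_0(T)=t$. On the original scale, let $h$ decrease linearly from $1$ to $0$ on $[T/2,T]$. It varies by at most $2/T$ on any window. So, for small $t$,
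$$c(t)\le CT^{-2}\int_{T/2-1}^\infty M\,dF_0\le CT^{-\theta_0-3-\beta}.$$
For the converse, use (S4), with halves of blocks in a fixed small lower tail and intervals of a small fixed length on the original scale elsewhere. The lower tail contributes $O(1/t)$. The $j$th of the other intervals has $F_0$-mass of order $j^{-\theta_0-1}$, and its triple is covered with probability at least $j^{-1-\beta}/C$. Summing over $j\le CT$ gives $1/c(t)\le CT^{\theta_0+3+\beta}$. Finally, $T\asymp t^{-1/\theta_0}$. $\square$

**Proof of Proposition 4.2.** The upper bound follows from (S17). For a half $I$ of a block, $G(W\supset3I)\ge|I|^\beta/C$, so (S4) gives the lower bound.

In the mixed design, the energy is at least half of its previous value, so the lower bound persists. The indicator $1_{[0,2^{-k}]}$ is a.e. constant on each added window, so the upper bound persists as well. Finally, $M\ge j^{-2}/C$ on $[2^{-j},2^{1-j}]$, which gives $1/M\le C\Lambda^2$. $\square$
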